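\documentclass[a4paper,floatfix,rmp,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Universal biocomputation using weakly regulated gene networks: the exact threshold, width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feed-forward Gene Regulatory Networks (GRNs) of Hill equations have been proposed as approximators of arbitrary positive functions. Real promoters are leaky and only mildly cooperative, so it matters how good the parts have to be. Here we find the exact answer. Genes with Hill coefficient $n$ and fold change at most $\rho$ can approximate every continuous function of fold change at most $R>1$ if and only if $n>1/2$ and $\sqrt\rho\geq(R^{n+1/2}-1)/(R^n-R^{1/2})$. In particular, cooperativity is not needed. When the condition holds, two regulators per gene and $d+1$ genes per layer suffice for $d$ inputs, and neither number can be lowered. When it fails, no wiring works, even with feedback. For unrestricted fold change we also determine, up to an additive constant, the number of layers needed by each individual target. For targets of smoothness $r$, the worst-case error of networks with $L$ layers and any width is of exact order $[L(2n)^L]^{-r}$.
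\end{abstract}

\maketitle

\section{Introduction}

A cell turns the concentrations of some molecules into the concentrations of others, and much of its behavior can be read as a computation of this kind \cite{Bray}. The comparison with nervous systems is an old one. Genes and neurons both respond to several inputs in a saturating way, and both were idealized early on as switches \cite{MP,Kauffman}. For Artificial Neural Networks (ANNs) this picture grew into a precise theory. We know that they approximate every continuous function \cite{Cybenko}, how narrow they can be \cite{HS,Johnson,KL}, and how their error falls with their size \cite{YZ}. That theory relies on weights of either sign and of any magnitude. A gene has only positive parameters, and no choice of them makes its response steeper than its Hill coefficient allows.

Seoane and Sol\'e carried the approximation property over to Gene Regulatory Networks (GRNs) \cite{SS}. They argued that feed-forward networks of Hill equations approximate positive continuous functions on bounded domains. Their construction, which they describe as not fully rigorous, sharpens cooperative responses into steps by means of cascades, and then pools the protein made by many pathways. It gives no bounds on width or depth. We will see that cascades and pools of such one-regulator genes need a Hill coefficient $n>1$.

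Later work has approached the matter from two sides. On the positive side, subtraction-free expressions \cite{CGP} and quotients of polynomials with non-negative coefficients \cite{Minguzzi} are dense among positive continuous functions. Sums and quotients are limits of Hill units with $n=1$, so the latter result yields plain density for that value of $n$, if promoters of unlimited dynamic range are available. Transcriptional networks with feedback can simulate polynomial differential equations when Hill kinetics is replaced by its Laurent-polynomial limit \cite{DLS}. On the negative side, there are limits on the sharpness \cite{OH,MNDG,Stephan} and on the expressivity \cite{Floyd} of a single kinetic scheme. To our knowledge, the border between the two sides has not been located.

Three questions thus arise. Which promoters are good enough to build any response? How narrow can the network be? How many layers does a given response take? We answer the first with an explicit necessary and sufficient condition (Theorem \ref{th:threshold}). With unlimited dynamic range it reads $n>1/2$. The least width turns out to be $d+1$ for $d$ inputs, whenever approximation is possible at all (Proposition \ref{pr:width}). With unlimited dynamic range, the least depth is fixed up to an additive constant by how far an approximant of the target can be continued to complex concentrations (Theorem \ref{th:depth}). This gives matching upper and lower error bounds for every degree of smoothness (Theorem \ref{th:rate}).

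Section \ref{sec:approx} goes from a single unit to cascades and then to whole approximators, and ends with the threshold and the width. Section \ref{sec:depth} deals with depth. Three examples are worked out in section \ref{sec:ex}, and section \ref{sec:disc} discusses the scope of the results.

\section{Function approximation by weakly regulated GRNs}
\label{sec:approx}

We use the model of \cite{SS} at steady state, with the degradation rate absorbed into the other constants. A \emph{unit} with regulators at concentrations $x_1,\dots,x_N$ produces
\begin{equation}
y=\frac{\alpha_0+\alpha_1x_1^n+\dots+\alpha_Nx_N^n}{\beta_0+\beta_1x_1^n+\dots+\beta_Nx_N^n},\qquad \alpha_i,\beta_i>0 .
\label{eq:unit}
\end{equation}
The Hill coefficient $n>0$ is the same for all units. A \emph{network} of \emph{depth} $L$ has $L$ layers of units. The first layer is regulated by $d$ inputs, each later layer by the previous one, and the last layer is a single output unit. The \emph{width} is the largest number of units in a layer. Our constructions never pool the products of different units.

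\subsection{Mathematical characterization of a leaky unit}

The \emph{fold change} of a positive function is its supremum divided by its infimum. For a unit this is the ratio of the largest to the smallest of the numbers $\alpha_i/\beta_i$, $0\le i\le N$. Multiplying a unit by a positive constant gives another unit with the same fold change.

Throughout this section we fix a bound $1<\rho<\infty$ on the fold change of the units. Put $a=\frac12\log\rho$ and
\begin{equation}
\psi(t)=2\log\frac{1+\sqrt\rho\,e^{nt}}{\sqrt\rho+e^{nt}}
=\log\frac{1+\cosh(a+nt)}{1+\cosh(a-nt)},\qquad
\psi'(t)=\frac{2n\sinh a}{\cosh a+\cosh nt}.
\label{eq:psi}
\end{equation}
The function $\psi$ is odd and increasing, and it is strictly concave on $[0,\infty)$. Its slope at the origin will be called the \emph{gain}:
\begin{equation}
\lambda=\psi'(0)=2n\,\frac{\sqrt\rho-1}{\sqrt\rho+1}.
\label{eq:gain}
\end{equation}

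Our first lemma is Karamata's inequality for the mean of a product \cite{Karamata}, written for a Hill unit. The factor multiplying $2n$ in (\ref{eq:gain}) is Birkhoff's contraction coefficient \cite{Birkhoff}. We include the short proof.

\begin{lemma}\label{le:contr}
Let a unit of fold change at most $\rho$ produce $y$ and $y'$ from positive regulator concentrations $x_i$ and $x_i'$. If $|\log(x_i'/x_i)|\le t$ for all $i$, then $|\log(y'/y)|\le\psi(t)\le\lambda t$.
\end{lemma}

\begin{pf}
Set $x_0=x_0'=1$, $A_i=\alpha_i/\beta_i$ and $B_i=(x_i'/x_i)^n$. Write $\langle\cdot\rangle$ for the mean with weights proportional to $\beta_ix_i^n$. Then
\begin{equation}
\frac{y'}{y}=\frac{\langle AB\rangle}{\langle A\rangle\langle B\rangle}.
\label{eq:quot}
\end{equation}
After rescaling $A$ we have $A_i\in[e^{-a},e^a]$ and $B_i\in[e^{-nt},e^{nt}]$.

With the weights held fixed, the right side of (\ref{eq:quot}) is linear-fractional, hence monotone, in each $A_i$ and in each $B_i$. We may therefore move every $A_i$ to an end of its interval without decreasing it. Next we merge the indices that share a value of $A_i$ and replace their $B_i$ by its weighted mean, which changes nothing. Then we move the remaining values of $B$, at most two, to the ends of their interval.

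If $A$ or $B$ is now constant, the quotient is $1$. Otherwise $A=(e^{-a},e^a)$ and $B=(e^{-b},e^b)$ with $b=\pm nt$. Writing the ratio of the two weights as $1:e^{z-a-b}$, the quotient becomes
\[
\frac{\cosh z+\cosh(a+b)}{\cosh z+\cosh(a-b)} .
\]
This is at most $1$ for $b=-nt$. For $b=nt$ it is largest at $z=0$, where it equals $e^{\psi(t)}$. Exchanging $x$ and $x'$ gives the opposite bound, and concavity gives $\psi(t)\le\lambda t$.
\end{pf}

\subsection{Computing with faint signals}

We will first give the response the right shape at a tiny amplitude, and amplify it afterwards. Extracting linear and quadratic operations from a Taylor expansion is a familiar device for narrow ANNs \cite{KL}. Here it has to be done without large weights to restore the amplitude between steps.

Call a unit \emph{admissible} if it has at most two regulators and fold change at most $\rho$. The \emph{signal} of a concentration $y$ is $s=y^n-1$. Let $D=[0,\infty)^d$. A bounded map $P:D\to\mathbb R^{d+1}$ is \emph{reachable} if, for each sufficiently small $\delta>0$, there is a sequence of layers of $d+1$ admissible units whose last signals satisfy
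\[
s_i=\delta P_i+o(\delta),\qquad i=1,\dots,d+1,
\]
uniformly on $D$ as $\delta\to0$. We call $\delta$ the amplitude.

In terms of the signals $s_1,s_2$ of its two regulators, our basic unit is
\begin{equation}
y'=1+\frac{\gamma\,(c_1s_1+c_2s_2)}{1+b_1s_1+b_2s_2},\qquad b_1,b_2\in\{\tfrac15,\tfrac25\}.
\label{eq:faint}
\end{equation}
It has the form (\ref{eq:unit}), with $\beta_i=b_i$ and $\alpha_i=b_i+\gamma c_i$ for $i=1,2$, and with $\beta_0=1-b_1-b_2$ and $\alpha_0=\beta_0-\gamma(c_1+c_2)$. For bounded $c_1,c_2$ it is therefore admissible once $\gamma>0$ is small enough. We always choose $\gamma$ independently of $\delta$. If $s_1,s_2=O(\delta)$, its signal is
\begin{equation}
s'=n\gamma\,(c_1s_1+c_2s_2)\,[1+O(\delta)] .
\label{eq:relative}
\end{equation}
The error in (\ref{eq:relative}) is relative, so the formula remains useful when the two terms nearly cancel.

\begin{lemma}\label{le:ops}
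If $P$ is reachable, so is its image under any affine map of $\mathbb R^{d+1}$. So are the two maps obtained by replacing $P_2$ with $P_1P_2$ or with $P_2+P_1^2$.
\end{lemma}

\begin{pf}
Every square matrix is a product of diagonal and elementary matrices, and these have at most two non-zero entries in each row. By (\ref{eq:relative}), one layer applies such a matrix, with new amplitude $n\gamma\delta$. To add a constant $c$ to $P_i$, multiply the corresponding unit by $(1+c\delta)^{1/n}$.

For the other two maps, let $(e_0,e_1,e_2)$ be $(0,0,1)$ or $(1,1,0)$, and put $\tilde P_2=e_0P_2+e_1P_1^2+e_2P_1P_2$. Add a layer whose first two units are
\[
y_1'=1+\frac{\gamma s_1}{1+(s_1+s_2)/5},\qquad
y_2'=1+\frac{\gamma\,(s_1-e_0\delta s_2/5)}{1+[(1+e_1)s_1+(1+e_2)s_2]/5}.
\]
Each of its other units relays its own signal, using (\ref{eq:faint}) with coefficients $(1,0)$. Expanding,
\[
y_1'-y_2'=\frac\gamma5\left(e_0\delta s_2+e_1s_1^2+e_2s_1s_2\right)+O(\delta^3).
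\]
The mean value theorem gives $s_1'-s_2'=n\gamma\delta^2\tilde P_2/5+o(\delta^2)$. For $i\ne2$ we have $s_i'=n\gamma\delta P_i+o(\delta)$.

In one more layer, let the second unit act on $(s_1',s_2')$ with coefficients $(1,-1)$, and let every other unit relay its own signal with coefficients $(\delta/5,0)$. By (\ref{eq:relative}) the new signals are $\delta'(P_1,\tilde P_2,P_3,\dots)+o(\delta')$, where $\delta'=(n\gamma\delta)^2/5$.
\end{pf}

Now put $\xi_i=x_i^n/(1+x_i^n)$. The case $d\ge2$ of the next lemma uses the idea behind Derksen's theorem that affine maps and a single quadratic shear generate all polynomial shears in dimension three or more \cite{Essen}.

\begin{lemma}\label{le:poly}
Let $q$ be a polynomial in $d$ variables. For each small $\delta>0$ there is a sequence of layers of $d+1$ admissible units whose last layer contains two concentrations $x_+,x_-$ with
\[
\log x_\pm=\pm\tfrac12\delta\,q(\xi)+o(\delta)\qquad\text{uniformly on }D.
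\]
\end{lemma}

\begin{pf}
It is enough to reach $(\xi,q(\xi))$, since a linear map takes it to $(nq/2,-nq/2,0,\dots,0)$. The first layer $y_i=1+\delta\xi_i/n$ for $i\le d$, $y_{d+1}=1$, shows that $(\xi,0)$ is reachable. If $d=1$, we build $q$ by Horner's rule, alternately multiplying the second coordinate by the first and adding a constant to it.

Let $d\ge2$. Let $V$ be the set of polynomials $q$ for which the map $(p,z)\mapsto(p,z+q(p))$ of $\mathbb R^d\times\mathbb R$ preserves reachability. Composing these maps and rescaling $z$ shows that $V$ is a vector space. It contains $p_1^2$ by Lemma \ref{le:ops}.

Suppose that a bijection $S$ of the $p$ coordinates and its inverse both preserve reachability. Conjugating by $S$ shows that $q\circ S\in V$ whenever $q\in V$. By Lemma \ref{le:ops} this applies to invertible affine maps and to $S(p)=(cp_1+p_2^2,p_2,\dots,p_d)$ for $c\ne0$.

Thus if $p_1^k\in V$, then $(cp_1+p_2^2)^k\in V$ for all $c\ne0$. By interpolation in $c$, the coefficient of each power of $c$ lies in $V$. In particular $p_2^{2k}\in V$, and so $p_1^{2k}\in V$. Hence $V$ contains $(p_1+c)^{2^j}$ for all $c$ and all $j\ge1$, and a second interpolation gives every power of $p_1$. Therefore $V$ contains all powers of linear forms, and these span the polynomials.
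\end{pf}

\subsection{Cascades of antagonistic pairs}

A unit with a single regulator uses only half of the gain. In that case $B$ takes just the values $1$ and $B_1$ in (\ref{eq:quot}), so it can be rescaled into $[e^{-nt/2},e^{nt/2}]$, and Lemma \ref{le:contr} improves to
\begin{equation}
|\log(y'/y)|\le\psi(t/2)<nt\qquad(t>0).
\label{eq:single}
\end{equation}
To attain the full gain, an activator must rise while a repressor falls. We therefore carry a value in the ratio of two concentrations, as is done for other purposes in \cite{DLS}. One stage of our cascade is
\begin{equation}
y_+=\frac{\sqrt\rho\,x_+^n+x_-^n}{x_+^n+\sqrt\rho\,x_-^n},\qquad
y_-=\frac{x_+^n+\sqrt\rho\,x_-^n}{\sqrt\rho\,x_+^n+x_-^n}.
\label{eq:pair}
\end{equation}
By (\ref{eq:psi}), it sends $x_\pm=e^{\pm t/2}$ to $y_\pm=e^{\pm\psi(t)/2}$.

These two units lack basal terms. Adding the same small $\eta>0$ to each numerator and denominator makes them admissible, with fold change exactly $\rho$. As $\eta\to0$, a cascade of fixed length converges to the one built from (\ref{eq:pair}), uniformly on compact sets of positive concentrations. So we may work with (\ref{eq:pair}), and Lemma \ref{le:contr} holds for it.

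A long cascade distorts its input because $\psi$ saturates. The distortion can be undone in advance by the classical linearization of Koenigs \cite{Koenigs}. We write $\psi^{-k}$ for the $k$-th iterate of the inverse of $\psi$.

\begin{lemma}\label{le:koenigs}
Let $T>0$ and $\psi(T)>T$. Then $\lambda>1$, and $\lambda^k\psi^{-k}$ converges uniformly on $[-T,T]$ to a continuous function $\phi$.
\end{lemma}

\begin{pf}
Let $\vartheta=\psi(T)/T>1$. Concavity gives $\lambda\ge\vartheta$ and $|\psi(t)|\ge\vartheta|t|$ for $|t|\le T$. Hence $t_j=\psi^{-j}(t)$ is defined on $[-T,T]$, and $|t_j|\le T\vartheta^{-j}$. Now
\[
\lambda^kt_k=t\prod_{j=1}^k\frac{\lambda t_j}{\psi(t_j)} ,
\]
where each factor is read as $1$ at $t=0$. The factors are continuous and equal $1+O(\vartheta^{-2j})$, so the product converges uniformly.
\end{pf}

\subsection{When feed-forward GRNs are function approximators}

A \emph{target} is a function on $D$ that extends to a positive continuous function of $\xi\in[0,1]^d$. By Tietze's theorem, every positive continuous function on a compact subset of $D$ extends to a target with the same fold change.

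For the impossibility statement we allow much more than layered networks. A \emph{circuit} is any finite collection of units, with feedback loops permitted. Its regulators and its output may be inputs, units, or pools, meaning sums of the concentrations of several units. If there are several steady states, any one of them may be selected for each input.

\begin{theorem}\label{th:threshold}
Let $d\ge1$, $n>0$, $1<\rho<\infty$ and $1<R<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $n>1/2$ and
\begin{equation}
\rho\ \ge\ \rho_n(R)\equiv\left(\frac{R^{n+1/2}-1}{R^n-R^{1/2}}\right)^2 .
\label{eq:threshold}
\end{equation}
\item[(b)] Every target of fold change at most $R$ is a uniform limit on $D$ of outputs of networks of width $d+1$, in which each unit has at most two regulators and fold change at most $\rho$.
\item[(c)] On some box in $(0,\infty)^d$ with non-empty interior, every target of fold change at most $R$ is a uniform limit of outputs of circuits whose units have fold change at most $\rho$.
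\end{itemize}
\end{theorem}

\begin{pf}
By (\ref{eq:psi}), the inequality $\psi(\log R)\ge\log R$ is the same as $\sqrt\rho\,(R^n-R^{1/2})\ge R^{n+1/2}-1$. The right side is positive, so this is equivalent to (a). It is clear that (b) implies (c).

\emph{(a) implies (b).} After rescaling, the target is $e^{g/2}$ with $|g|\le\log R$. Multiplying $g$ by a constant just below $1$ changes the target arbitrarily little, so we may assume $|g|\le T$ with $0<T<\log R$. Strict concavity gives $\psi(T)>T$, and Lemma \ref{le:koenigs} applies.

Fix $\epsilon>0$. By the Weierstrass theorem there is a polynomial $q$ with $|q(\xi)-\phi(g)|\le\epsilon$ on $D$. Apply Lemma \ref{le:poly} with $\delta=\lambda^{-k}$. Since $\psi^{-k}(g)=\delta\phi(g)+o(\delta)$, for large $k$ we have
\[
\left|\log x_\pm\mp\tfrac12\psi^{-k}(g)\right|\le\epsilon\lambda^{-k}\qquad\text{on }D.
\]
Feed $x_\pm$ to $k$ stages of (\ref{eq:pair}) and keep the last $y_+$ as the output. The exact inputs $\exp(\pm\frac12\psi^{-k}(g))$ would produce $e^{g/2}$. By Lemma \ref{le:contr}, each stage multiplies the logarithmic error by at most $\lambda$. Hence $|\log y_+-g/2|\le\epsilon$ on $D$. Restoring small basal terms adds an arbitrarily small error.

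\emph{(c) implies (a).} Suppose that $\psi(\log R)<\log R$, and pick $0<T<\log R$ with $\psi(T)<T$. By concavity, $\psi(t)<t$ for all $t\ge T$. Take distinct points $x,x'$ of the box with $|\log(x_i'/x_i)|\le T$ for all $i$.

In a given circuit, let $t$ be the largest value of $|\log(y'/y)|$ over all units, comparing the steady states at $x$ and $x'$. If $t>T$, then every input, unit and pool changes by a factor of at most $e^t$. Lemma \ref{le:contr} then gives $t\le\psi(t)<t$, which is absurd. So the output of every circuit changes by a factor of at most $e^T<R$. A target with values in $[1,R]$ that equals $1$ at $x$ and $R$ at $x'$ cannot be approximated.
\end{pf}

Two consequences follow when no bound is put on the fold change. First, \emph{all non-negative continuous functions on compact subsets of $D$ can be approximated if and only if $n>1/2$}. For sufficiency, add a small constant to the function and use (b). For necessity, each circuit obeys some finite bound $\rho$, and if $n\le1/2$ then $\psi(t)<t$ for every $t>0$ and every $\rho$, so the last argument applies with any $T$. Second, that argument with (\ref{eq:single}) in place of Lemma \ref{le:contr} shows that one-regulator units and pools, the parts used in the approximation argument of \cite{SS}, fail for all $n\le1$.

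It remains to see that the architecture in (b) cannot be reduced. Obstructions at width $d$ are known for ANNs \cite{HS,Johnson}. In our case they come from the linear structure of the fibers of a layer.

\begin{proposition}\label{pr:width}
Suppose that a network has width at most $d$, or that each of its units has a single regulator. Then on every closed box in $(0,\infty)^d$ its output attains its maximum on the boundary. Such networks cannot approximate a target that is larger at the center of the box than anywhere on its boundary.
\end{proposition}

\begin{pf}
With single regulators, the output is a monotone function of one input, and the claim is clear.

For width at most $d$, pad each layer with constant units so that it is a map $\Theta$ of $(0,\infty)^d$ into itself. We claim that $\partial\Theta(K)\subset\Theta(\partial K)$ for every compact $K\subset(0,\infty)^d$. Let $y=\Theta(x)$ with $x\in K$ and $y\notin\Theta(\partial K)$. In the variables $z_j=x_j^n$, the equation $\Theta(x)=y$ is the square linear system
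\[
\sum_j(\alpha_{ij}-y_i\beta_{ij})z_j=y_i\beta_{i0}-\alpha_{i0},
\]
where absent links have zero coefficients. If the system were singular, its solutions would include a line. The part of this line in the open orthant is connected and lies in no compact subset of the orthant, so the fiber of $y$ would meet $\partial K$. Hence the system is non-singular, and its solution varies continuously with $y$. As $x$ is interior to $K$, the point $y$ is interior to $\Theta(K)$. This proves the claim.

The inclusion passes to compositions of layers. Finally, a coordinate function attains its maximum over a compact set on the boundary of that set.
\end{pf}

\section{Designing GRNs of least depth}
\label{sec:depth}

Each layer costs a cell a round of gene expression, so we now economize on depth alone. In this section $n>1/2$, and there is no bound on width, number of regulators or fold change. Accordingly we set $\lambda=2n$, the limit of (\ref{eq:gain}).

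We use the logarithmic inputs $u_i=\log x_i$, and write $\mathcal N_L$ for the set of functions $u\mapsto\log y$ computed by networks of depth $L$. Errors are measured on $Q=[-1,1]^d$, and other boxes only change the constants. Thus $\dist(F,\mathcal S)=\inf_{G\in\mathcal S}\max_Q|F-G|$, which is a relative error in the output concentration. The letter $C$ denotes constants that depend only on $n$, $d$ and, where they appear, $p$ and $r$.

\subsection{Responses at complex concentrations}

Let $\mathcal H(h)$ be the set of real functions $G$ on $\mathbb R^d$ that extend holomorphically to the tube $|\im u|_\infty<h$ and satisfy $|\im G|\le1$ there. If the imaginary part of a holomorphic function is bounded by $1$ on a disc of radius $\tau$, its Taylor coefficient of order $k\ge1$ at the center has modulus at most $2\tau^{-k}$. Hence every $G\in\mathcal H(h)$ satisfies, in the tube,
\begin{equation}
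|\partial_i^kG(u)|\le\frac{2\,k!}{(h-|\im u_i|)^k},\qquad k\ge1 .
\label{eq:cauchy}
\end{equation}

\begin{lemma}\label{le:tube}
$\mathcal N_L\subset\mathcal H(\lambda^{-L})$.
\end{lemma}

\begin{pf}
We show by induction that on the tube $|\im u|_\infty<\lambda^{-L}$ the logarithms of the concentrations in layer $j$ are holomorphic, with imaginary parts of modulus at most $\lambda^{j-L}$. This holds for the inputs, $j=0$. If it holds for some $j<L$, each term of (\ref{eq:unit}) in the next layer lies in the sector $\{\zeta\ne0:|\arg\zeta|\le n\lambda^{j-L}\}$. Since $n\lambda^{j-L}\le1/2$, this sector is closed under addition, so it contains the numerator and the denominator. The difference of their principal logarithms is holomorphic, with imaginary part of modulus at most $2n\lambda^{j-L}$.
\end{pf}

\subsection{Superpositions of bumps with positive weights}

We seek a converse of Lemma \ref{le:tube}. The difficulty is that a unit can add but cannot subtract, so we need an expansion with positive weights. The bound on $\im G$ provides exactly this. The discretization below is the standard exponentially convergent trapezoidal rule \cite{TW}. For $p\ge1$ let $\kappa_p(v)=\prod_{i=1}^d\sech^p v_i$.

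\begin{lemma}\label{le:bumps}
Let $p\ge1$, $G\in\mathcal H(8)$, $\omega>0$ and $M\ge1$. Let $\Sigma$ be the set of points $t\in M^{-1}\mathbb Z^d$ with $|t|_\infty\le\omega+M$. There are weights $w_t>0$ such that
\[
\Big|\,e^{-G(v)}\sum_{t\in\Sigma}w_t\,\kappa_p(v-t)-1\Big|\le Ce^{-M/2}\qquad\text{for all }v\in[-\omega,\omega]^d .
\]
\end{lemma}

\begin{pf}
Put $g=e^G$. By (\ref{eq:cauchy}), $|\partial_iG|\le1/2$ where $|\im\zeta|_\infty\le4$. So for such $\zeta$ and real $v$,
\begin{equation}
|g(\zeta)|\le C\,g(v)\,e^{|\re\zeta-v|_1/2}.
\label{eq:growth}
\end{equation}
In one variable, integrate $g(\zeta)/\sinh(\zeta-v)$ around the strip $|\im\zeta|\le\pi/2$. The ends contribute nothing by (\ref{eq:growth}), and the only pole is at $v$. As $\sinh(x\pm i\pi/2)=\pm i\cosh x$, we obtain the Poisson formula
\[
g(v)=\frac1{2\pi}\int_{\mathbb R}\frac{g(t+i\pi/2)+g(t-i\pi/2)}{\cosh(v-t)}\,dt .
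\]
Applying it in each variable in turn gives
\[
g=m_1*\kappa_1,\qquad m_1(t)=(2\pi)^{-d}\sum_{\sigma\in\{-1,1\}^d}g(t+i\pi\sigma/2).
\]
For real $t$ the terms come in conjugate pairs and have arguments in $[-1,1]$. Hence $m_1(t)>0$.

Next we write $\kappa_1=\mu*\kappa_p$ for a positive measure $\mu$ with $\int e^{|t|_1/2}d\mu<\infty$. By taking products it suffices to treat $d=1$, and we may assume $p>1$. If $\Gamma,\Gamma'$ are independent Gamma variables of shape $p/2$, then $\frac12\log(\Gamma/\Gamma')$ has density proportional to $\sech^p$. Multiplying them by further independent variables $B,B'$ of law Beta$(\frac12,\frac{p-1}2)$ turns them into Gamma variables of shape $1/2$. So a multiple of the law of $\frac12\log(B/B')$ serves as $\mu$. The exponential moment is finite because $B^{-1/4}$ has finite mean.

Thus $g=m*\kappa_p$ with $m=m_1*\mu$. The function $m$ is positive on $\mathbb R^d$ and holomorphic for $|\im t|_\infty<2$, where it obeys the same bound (\ref{eq:growth}) as $g$.

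Fix $v$ and let $\Phi(t)=m(t)\kappa_p(v-t)$. Since $\re\cosh(x+iy)=\cosh x\cos y$ and $p\ge1$, this function is holomorphic near the closed tube $|\im t|_\infty\le1$, and on that tube
\begin{equation}
|\Phi(t)|\le C\,g(v)\,e^{-|\re t-v|_1/2}.
\label{eq:decay}
\end{equation}
Shifting contours bounds its Fourier transform by $|\hat\Phi(\theta)|\le Cg(v)e^{-|\theta|_1}$. Also $\hat\Phi(0)=g(v)$. Poisson summation now gives
\[
M^{-d}\sum_{t\in M^{-1}\mathbb Z^d}\Phi(t)=\sum_{z\in\mathbb Z^d}\hat\Phi(2\pi Mz)=g(v)\left[1+O(e^{-2\pi M})\right].
\]
The lattice points outside $\Sigma$ have $|t-v|_\infty>M$, so by (\ref{eq:decay}) they contribute at most $Cg(v)e^{-M/2}$ to the left side. Take $w_t=M^{-d}m(t)$.
\end{pf}

\subsection{The depth required by a given target}

Let $\ell=\lceil\log_2d\rceil$, and let $j\ge0$ be the least integer for which $p=n^{\ell+1}\lambda^j$ is at least $1$. Put $L_0=\ell+j+3$ and $c_0=8\lambda^{L_0}/n^2$. These numbers depend only on $n$ and $d$.

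\begin{theorem}\label{th:depth}
Let $n>1/2$ and $L\ge L_0$. For every continuous function $F$ on $Q$,
\begin{equation}
\dist\big(F,\mathcal H(\lambda^{-L})\big)\ \le\ \dist(F,\mathcal N_L)\ \le\ \dist\big(F,\mathcal H(c_0\lambda^{-L})\big).
\label{eq:sandwich}
\end{equation}
Moreover, for $M\ge C$, each member of $\mathcal H(c_0\lambda^{-L})$ is approximated on $Q$ within $Ce^{-M/2}$ by a network of depth $L$ with at most $CM^d(\lambda^L+M)^d$ units and links.
\end{theorem}

\begin{pf}
The left inequality is Lemma \ref{le:tube}. The right one follows from the last assertion by letting $M\to\infty$, so we prove that assertion.

We may use units with some coefficients equal to zero, provided that neither numerator nor denominator vanishes identically. Indeed, all concentrations then stay in a compact subset of $(0,\infty)$ for $u\in Q$. Replacing the zeros by small positive numbers therefore changes the output arbitrarily little.

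Say that a layer \emph{holds} $A$ if it contains both $A$ and $1/A$. If a layer holds $A$ and $B$, the next one can hold $(AB)^n=A^n/(1/B)^n$. Taking $B=A$, it can hold $A^\lambda$. It can also hold $(e^{-t}A^n+e^tA^{-n})/2$ for any real $t$.

Let $\omega=n^2\lambda^{L-L_0}$, so that $c_0\lambda^{-L}=8/\omega$. A member of $\mathcal H(8/\omega)$ has the form $G(\omega u)$ with $G\in\mathcal H(8)$. Take $\Sigma$ and $w_t$ from Lemma \ref{le:bumps}, and stack the following layers.
\begin{itemize}
\item The first layer holds $x_1^n,\dots,x_d^n$.
\item Each of the next $L-L_0$ layers raises these to the power $\lambda$. The result is $e^{\omega u_i/n}$.
\item One layer holds $\cosh(\omega u_i-t_i)$ for each $t\in\Sigma$ and each $i$.
\item For each $t$, a binary tree of $\ell$ layers multiplies these $d$ factors, padded with constants $1$. The result is $[\prod_i\cosh(\omega u_i-t_i)]^{n^\ell}$.
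\item Each of the next $j$ layers raises this to the power $\lambda$. The reciprocal of the result is $\kappa_p(\omega u-t)^{1/n}$.
\item The output unit has these reciprocals as regulators, numerator coefficients $w_t$, and denominator $1$.
\end{itemize}
The depth is $1+(L-L_0)+1+\ell+j+1=L$, and the output is $\sum_tw_t\kappa_p(\omega u-t)$. By Lemma \ref{le:bumps}, its logarithm is within $Ce^{-M/2}$ of $G(\omega u)$ once $M\ge C$. The number of units and links is $O(L+|\Sigma|)$, and $|\Sigma|\le[2M(\omega+M)+1]^d$.
\end{pf}

To restate (\ref{eq:sandwich}), let $L(F,\epsilon)$ be the least depth that achieves an error below $\epsilon$. Let $h(F,\epsilon)$ be the supremum of the $h\le1$ with $\dist(F,\mathcal H(h))<\epsilon$. It is positive, because trigonometric polynomials are dense. Then, for every $F$ and $\epsilon$,
\begin{equation}
0\ \le\ L(F,\epsilon)-\log_{2n}\frac1{h(F,\epsilon)}\ \le\ C .
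\label{eq:instance}
\end{equation}

\subsection{The exact rate for smooth targets}

For $r>0$, let $\mathcal B_r$ be the unit H\"older ball on $\mathbb R^d$. Its members have all derivatives of order at most $\lceil r\rceil-1$ bounded by $1$, and those of top order are H\"older continuous with exponent $r+1-\lceil r\rceil$ and constant $1$.

We use Bernstein's inequality \cite{Boas}: an entire function of exponential type at most $\tau$ that is bounded by $1$ on the real line has its $k$-th derivative bounded there by $\tau^k$. Suppose that $E$ is real and bounded on $\mathbb R^d$, with Fourier transform supported in $|\theta|_1\le\tau$. Expand $s\mapsto E(u+sv)$ in its Taylor series and set $s=i$. Only odd terms contribute to the imaginary part, so
\begin{equation}
|\im E(u+iv)|\le\|E\|_\infty\sinh(\tau|v|_\infty).
\label{eq:bernstein}
\end{equation}

\begin{theorem}\label{th:rate}
Let $n>1/2$ and $r>0$. For all sufficiently large $L$,
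\[
C^{-1}\left[L(2n)^L\right]^{-r}\ \le\ \sup_{F\in\mathcal B_r}\dist(F,\mathcal N_L)\ \le\ C\left[L(2n)^L\right]^{-r}.
\]
Hence, as $\epsilon\to0$, the least depth that achieves error $\epsilon$ on all of $\mathcal B_r$ is
\begin{equation}
\frac{r^{-1}\log(1/\epsilon)-\log\log(1/\epsilon)}{\log 2n}+O(1).
\label{eq:leastdepth}
\end{equation}
A depth of this form is attained with $O(\epsilon^{-d/r})$ units and links.
\end{theorem}

\begin{pf}
\emph{Upper bound.} Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ near the origin and is supported in $|\theta|_1\le1$. Let $F_k$ be the convolution of $F$ with $2^{kd}\chi(2^k\cdot)$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives $\|F-F_k\|_\infty\le C2^{-kr}$. The pieces $E_0=F_0$ and $E_k=F_k-F_{k-1}$ are therefore bounded by $C2^{-kr}$, and they have spectrum in $|\theta|_1\le2^k$.

Put $h=c_0\lambda^{-L}$ and $r'=\min(r,1/2)$. Let $J$ be the largest integer with $2^Jh\le\frac12r'\log(1/h)$. For $k\le J$ we have $\sinh(2^kh)\le2^kh\,e^{2^Jh}\le2^kh^{1-r'/2}$. By (\ref{eq:bernstein}), on the tube $|\im u|_\infty<h$,
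\[
|\im F_J|\le Ch^{1-r'/2}\sum_{k=0}^J2^{k(1-r')}\le Ch^{r'/2}\log(1/h).
\]
This is below $1$ for large $L$, so $F_J\in\mathcal H(h)$. As $2^J$ is of order $L\lambda^L$, we have $\|F-F_J\|_\infty\le C(L\lambda^L)^{-r}$. Apply Theorem \ref{th:depth} to $F_J$, with $M$ a large enough fixed multiple of $L$. This gives the upper bound with $O((L\lambda^L)^d)$ units and links.

\emph{Lower bound.} Fix an integer $K$ with $2^K>\lambda^r$. Put $k=KL$ and $N=\pi k\lambda^L$. For a constant $b>0$ depending only on $r$, the function $F(u)=bN^{-r}\cos(Nu_1)$ lies in $\mathcal B_r$.

Let $\Delta^k$ be the $k$-th forward difference at the origin along $u_1$, with step $\pi/N=\lambda^{-L}/k$. All its nodes lie in $Q$, and $|\Delta^kF|=2^kbN^{-r}$. For $G\in\mathcal N_L$, Lemma \ref{le:tube} and (\ref{eq:cauchy}) give
\[
|\Delta^kG|\le(\lambda^{-L}/k)^k\cdot2\,k!\,\lambda^{Lk}\le2 .
\]
Since $|\Delta^k(F-G)|\le2^k\max_Q|F-G|$, we get $\max_Q|F-G|\ge bN^{-r}-2^{1-KL}$. This is at least $bN^{-r}/2$ for large $L$.

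Finally, requiring $L\lambda^L$ to be of order $\epsilon^{-1/r}$ gives (\ref{eq:leastdepth}) and the count of units.
\end{pf}

\section{Three worked examples}
\label{sec:ex}

\subsection{Monomers and dimers}

Without cooperativity, $n=1$, the threshold (\ref{eq:threshold}) is $\rho_1(R)=(\sqrt R+1+1/\sqrt R)^2$. If promoters have fold change $9$ or less, there is no $R>1$ for which all targets can be approximated. All targets with $R=4$ become available exactly at $\rho=12.25$, and all those with $R=100$ exactly at $\rho=123.21$. For dimers, $n=2$, the onset drops from $9$ to $25/9$, and $R=4$ requires $\rho=(31/14)^2\approx4.9$.

\subsection{Fitting an oscillating function}

Three-layer networks were trained in \cite{SS} to fit $2+\sin(2\pi\nu x)$, and the fit deteriorated as $\nu$ grew. For large $\nu$ no amount of widening can repair this. Let $F(u)=\log[2+\sin(2\pi\nu e^u)]$ on $Q$, with $\nu\ge1$, and fix $\epsilon\le1/2$.

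The function $F$ changes by $\log3$ over some interval of length at most $1/(2\nu)$. Members of $\mathcal N_L$ have slope at most $2\lambda^L$ by Lemma \ref{le:tube} and (\ref{eq:cauchy}). So an error below $\epsilon$ forces $\lambda^L\ge(\log3-1)\nu$.

Conversely, extend $F$ continuously by constants outside $Q$. It is bounded, with Lipschitz constant $O(\nu)$. So its smoothing $F_J$ has error below $\epsilon$ for some $2^J$ of order $\nu/\epsilon$. By (\ref{eq:bernstein}), $F_J\in\mathcal H(h)$ for some $h$ of order $\epsilon/\nu$. With (\ref{eq:instance}) we conclude that $L(F,\epsilon)=\log_{2n}\nu+O(1)$ at fixed $\epsilon$. For $n=2$, a layer is worth a factor of four in frequency.

\subsection{Classification}

Take two disjoint compact classes in $D$, such as noiseless and well separated versions of the circle, XOR and spiral patterns of \cite{SS}. Some polynomial $q(\xi)$ is above $1$ on one class and below $-1$ on the other. By Lemma \ref{le:poly}, comparing $x_+$ with $x_-$ classifies them correctly at width $d+1$, for every $n>0$ and $\rho>1$.

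The threshold decides whether the answer can be made large enough to read. If (\ref{eq:threshold}) holds and $n>1/2$, the outputs on the two classes can be separated by any factor below $R$, however close the classes are. If condition (a) fails, the proof of Theorem \ref{th:threshold} shows that this is impossible for sufficiently close classes.

\section{Discussion}
\label{sec:disc}

The approximation power of Hill networks is governed by one number, the gain (\ref{eq:gain}). Responses of any shape can be produced faintly with any parts. All shapes can be raised to a common fixed amplitude exactly when the gain exceeds one, and then the positive fixed point of $\psi$ is the logarithm of the largest fold change at which this is possible. The factor of two in the gain comes from opposing an activator to a repressor at each stage, and it is what makes cooperativity unnecessary. For unlimited fold change the same number sets the depth, and the number of inputs enters (\ref{eq:leastdepth}) only through the bounded term.

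These are statements about deterministic steady states. The narrow networks of Theorem \ref{th:threshold} pass through very faint signals and would not survive molecular noise. For the networks of section \ref{sec:depth}, the sensitivity to parameters is at worst polynomial. If every coefficient is changed by a factor of at most $e^\eta$, Lemma \ref{le:contr} shows that the logarithm of the output moves by at most $2\eta(1+\lambda+\dots+\lambda^{L-1})$. A relative precision of order $\epsilon^{1+1/r}$ is therefore enough in Theorem \ref{th:rate}.

Our two designs optimize different resources. The shallow one uses large fold changes and an output unit with many regulators. We do not claim that its number of units is optimal, and much deeper ANNs are known to need fewer weights \cite{YZ}. The exact depth when the fold change and the number of regulators are both bounded remains open, as does the form that the threshold takes in the presence of noise.

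\end{document}
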